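# One Ray, Three Models: A Recenter-and-Compare Proof of the Bone Soup Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Model merging lets a few trained models serve many user preferences. Xie et al. (2025a) proved that, for two isotropic quadratic rewards, Bone Soup earns a higher reward than Rewarded Soup on an explicit interval of preferences of length at least $\sqrt2/2$. Their proof rests on a large factored formula for the merging error. We give a short proof of the full theorem that does not need this formula. After one change of origin, the two merged models and the exact optimum are a single vector divided by three values of one quadratic polynomial. The theorem then reduces to comparing two fractions, one of which has both the smaller numerator and the larger denominator. As by-products, we determine exactly when Bone Soup wins and extend the guarantee to any two strictly concave quadratic rewards.

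## 1 Introduction

Different users weigh the qualities of a generated text differently. *Controllable multi-objective generation* asks a language model to follow these weights at test time, with no further training. One way to do so is to merge model parameters. Rewarded Soup (Ramé et al., 2023) trains one model per reward and averages the models with the user's weights. Bone Soup (Xie et al., 2025a) trains *backbone models* on mixtures of the rewards and obtains the merging coefficients from a linear system.

The main theorem of Xie et al. (2025a) compares these two methods for quadratic rewards. Its conclusion does not depend on the curvatures of the rewards, although its proof passes through a complicated rational function of them. This raises a question: *can the two merged models be compared without that calculation?*

They can, once the origin is moved to the point where the two rewards have the same gradient. This paper makes the following contributions:

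- We show that, seen from this point, both merged models and the optimum lie on one ray and share one formula.
- We derive a complete proof of the theorem, using only elementary algebra and no cited result (Section 3).
- We deduce the exact winning range of Bone Soup and a guarantee for general Hessians (Section 4). The main proof uses neither.

## 2 Problem Formulation and Analyses

We first define the two merging rules, then work through an example and state the theorem.

### 2.1 Problem Formulation

The two **reward functions** on $\mathbb R^d$ are

$$r_i(\theta)=r_i(\theta_i)-k_i\|\theta-\theta_i\|^2,\qquad k_i>0,\quad i\in\{1,2\}. \tag{1}$$

For $t\in[0,1]$, write $g_t=t\,r_1+(1-t)\,r_2$. A user with **preference weights** $(\mu,1-\mu)$ judges a model by the **testing reward** $g_\mu$, whose maximizer we call $\theta^*$.

**Rewarded Soup** returns

$$\bar\theta=\mu\theta_1+(1-\mu)\theta_2 .$$

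**Bone Soup** fixes $\beta\in(\frac12,1)$ and takes as its **backbone models** the maximizers $\theta_1^{\rm bone}$ and $\theta_2^{\rm bone}$ of $h_1=g_\beta$ and $h_2=g_{1-\beta}$. It returns

$$\bar\theta^{\rm bone}=\lambda\theta_1^{\rm bone}+(1-\lambda)\theta_2^{\rm bone},
\qquad\text{where}\qquad
\begin{pmatrix}\beta&1-\beta\\1-\beta&\beta\end{pmatrix}
\begin{pmatrix}\lambda\\1-\lambda\end{pmatrix}
=\begin{pmatrix}\mu\\1-\mu\end{pmatrix}. \tag{2}$$

The coefficient $\lambda$ may lie outside $[0,1]$.

### 2.2 Problem Analyses

The pattern behind the proof can be seen in the second coordinate of the example given by Xie et al. (2025a).

**Example 1.** *Let $r_1(y)=-(y-1)^2$, $r_2(y)=-4(y+1)^2$, $\beta=0.6$ and $\mu=0.5$. Rewarded Soup returns $0$, Bone Soup returns $-45/77$, and the optimum is $-3/5$. The rewards have equal derivatives at $y=-5/3$. Measured from there, the three points are*

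$$\frac{20/3}{4},\qquad \frac{20/3}{6.16},\qquad \frac{20/3}{6.25}.$$

*The denominators are the values of $4+9t(1-t)$ at $t=1$, $t=\beta$ and $t=\mu$.*

The same pattern holds in general, and it yields the theorem.

**Theorem 1** (Xie et al., 2025a). *Consider the rewards (1) with $k_1\ne k_2$ and $\theta_1\neq\theta_2$. For every $\beta\in(\frac12,1)$ and every $\mu$ in*

$$I_\beta=\left(\frac{1-\sqrt{2\beta^2-2\beta+1}}{2},\ \frac{1+\sqrt{2\beta^2-2\beta+1}}{2}\right),$$

*we have $g_\mu(\bar\theta)<g_\mu(\bar\theta^{\rm bone})$. The length of $I_\beta$ is $\sqrt{2\beta^2-2\beta+1}\ge\sqrt2/2$.*

*Proof.* See Section 3.

The original statement leaves the condition $\theta_1\ne\theta_2$ implicit. It is necessary, since all the models coincide when $\theta_1=\theta_2$. The original proof uses it when cancelling $\|\theta_1-\theta_2\|^2$.

## 3 Recenter and Compare: The Proposed Proof

We move the origin, locate the three models, and compare two distances.

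### 3.1 Recentering the Rewards

Both merging rules have coefficients that sum to one, so they commute with translations. Move the origin to $(k_1\theta_1-k_2\theta_2)/(k_1-k_2)$. In the new coordinates,

$$k_1\theta_1=k_2\theta_2=:v,$$

and $v\neq0$ because $\theta_1\ne\theta_2$. Both rewards now have the linear term $2\langle v,\theta\rangle$. With $K_t=tk_1+(1-t)k_2>0$, completing the square gives

$$g_t(\theta)=\text{const}-K_t\,\|\theta-v/K_t\|^2 .$$

Thus $g_t$ is maximized at $v/K_t$, and it suffices to show that $\bar\theta^{\rm bone}$ is closer than $\bar\theta$ to $\theta^*=v/K_\mu\ne0$.

### 3.2 Locating the Merged Models

Put $w=K_{1-\mu}\,v$ and

$$P_t=K_tK_{1-t}=k_1k_2+(k_1-k_2)^2\,t(1-t). \tag{3}$$

Since $K_t$ is affine in $t$, the second row of the system in (2) gives $\lambda K_{1-\beta}+(1-\lambda)K_\beta=K_{1-\mu}$. Therefore

$$\bar\theta^{\rm bone}=\frac{\lambda v}{K_\beta}+\frac{(1-\lambda)v}{K_{1-\beta}}=\frac{w}{P_\beta},
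\qquad
\bar\theta=\frac{\mu v}{k_1}+\frac{(1-\mu)v}{k_2}=\frac{w}{P_1},
\qquad
\theta^*=\frac{w}{P_\mu}. \tag{4}$$

### 3.3 Comparing the Distances

The condition $\mu\in I_\beta$ reads $(2\mu-1)^2<1-2\beta(1-\beta)$, that is,

$$\beta(1-\beta)<2\mu(1-\mu). \tag{5}$$

By (3), this gives $0<P_\beta-P_1<2(P_\mu-P_1)$. Hence $|P_\mu-P_\beta|<P_\mu-P_1$ and $P_\beta>P_1>0$, so (4) yields

$$\|\bar\theta^{\rm bone}-\theta^*\|
=\frac{|P_\mu-P_\beta|}{P_\beta}\,\|\theta^*\|
\;<\;\frac{P_\mu-P_1}{P_1}\,\|\theta^*\|
=\|\bar\theta-\theta^*\| .$$

Finally, the squared length of $I_\beta$ is $\frac12+2(\beta-\frac12)^2\ge\frac12$. This proves Theorem 1. $\qquad\blacksquare$

## 4 Comparison and Further Results

### 4.1 Comparison with the Existing Proof

The only earlier argument we know is that of Xie et al. (2025a, Appendix A.2), which reappears in Xie et al. (2025b). We keep its reduction from rewards to distances. After that reduction, it has three steps.

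1. It combines three vector-valued fractions and factors the result, with the intermediate algebra left to the reader. In our notation, the outcome is
$$\|\bar\theta^{\rm bone}-\theta^*\|^2=\left(\frac{k_1k_2(k_1-k_2)(\beta-\mu)(\beta+\mu-1)}{K_\mu K_\beta K_{1-\beta}}\right)^2\|\theta_1-\theta_2\|^2 .$$
2. It expands $K_\beta K_{1-\beta}$ and bounds it below using $k_1/k_2+k_2/k_1\ge2$.
3. It factors $(\mu(1-\mu))^2-((\beta-\mu)(\beta+\mu-1))^2$ and determines its sign.

Most of the work lies in the first step. Recentering replaces that step by the addition of two fractions in (4). The single product (3) then takes the place of the other two steps, because it controls both the numerators and the denominators in the final comparison. No polynomial of degree greater than two in $\beta$ or $\mu$ occurs.

### 4.2 Further Results

Formula (4) also shows how far the interval can be enlarged.

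**Corollary 1.** *For the rewards of Theorem 1, let $\kappa=(k_1-k_2)^2/(k_1k_2)$. For $\beta\in(\frac12,1)$ and $\mu\in[0,1]$,*

$$g_\mu(\bar\theta)<g_\mu(\bar\theta^{\rm bone})
\iff
\mu(1-\mu)>\frac{\beta(1-\beta)}{2+\kappa\,\beta(1-\beta)} .$$

*In particular, the preferences at which Bone Soup wins for all distinct $k_1,k_2>0$ form exactly the closure of $I_\beta$.*

The assumption of isotropy can be removed.

**Corollary 2.** *Let $r_i(\theta)=r_i(\theta_i)-(\theta-\theta_i)^\top H_i(\theta-\theta_i)$, where $H_1,H_2$ are symmetric positive definite, and define the merged models as in Section 2.1. For $\beta\in(\frac12,1)$ and $\mu\in I_\beta$, we have $g_\mu(\bar\theta)\le g_\mu(\bar\theta^{\rm bone})$, with equality if and only if $(H_1-H_2)(\theta_1-\theta_2)=0$.*

*Proofs.* See Appendices A.2 and A.3.

## 5 Related Work

This paper draws on work on soup-like model merging and on the geometry of quadratic objectives. Appendix A.1 discusses both and identifies the classical ingredients we use.

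## 6 Conclusions

With a suitable origin, Rewarded Soup, Bone Soup and the optimum are $w/P_1$, $w/P_\beta$ and $w/P_\mu$. The interval of Xie et al. is exactly the set of preferences for which $P_\mu$ is closer to $P_\beta$ than to $P_1$. Since $P_t$ is an increasing affine function of $t(1-t)$, this explains why the interval does not depend on the curvatures.

## 7 Limitations

(1) Like the original theorem, our results concern two quadratic rewards and exactly optimized backbone models. (2) The proof uses the symmetry of the two backbone weights $\beta$ and $1-\beta$. (3) We do not analyze the additional extrapolation away from the initial model that Xie et al. apply in their experiments, which is not part of their theorem.

## A Appendix

### A.1 Related Work

#### A.1.1 Model Merging

Wortsman et al. (2022) average fine-tuned models to improve accuracy, and Ramé et al. (2023) use such averages to trade off rewards. Bone Soup and Theorem 1 are due to Xie et al. (2025a), and Xie et al. (2025b) combine the method with guided decoding. More recent methods adapt the merging coefficients through gating mechanisms (Jia et al., 2026; Kong et al., 2026). The present paper proposes no new merging method and concerns only the analysis of Bone Soup.

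#### A.1.2 Quadratic Objectives

The reward model (1) comes from Ramé et al. (2023), who compute the maximizer of a weighted sum of such rewards. Touré et al. (2018) show that two convex quadratics with proportional Hessians have a line segment as their Pareto set. The collinearity of the models is therefore known. An equivalent form of (3) at $t=\beta$ appears in the proof of Xie et al. (2025a), where it bounds a denominator.

The addition of fractions in (4) expresses the fact that the secant of $1/x$ through $x=a$ and $x=b$ is $(a+b-x)/(ab)$. This identity is familiar from proofs of the Kantorovich inequality (see Luenberger and Ye, 2008). Appendix A.3 uses the standard simultaneous diagonalization of two positive definite forms (Horn and Johnson, 2013). What we add is the choice of origin and the resulting common formula (4).

### A.2 The Proof of Corollary 1

Sections 3.1 and 3.2 apply to every $\mu\in[0,1]$. By (4), Bone Soup wins exactly when $1/P_\mu$ is closer to $1/P_\beta$ than to $1/P_1$. Since $1/P_\beta<1/P_1$, this means

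$$\frac{2}{P_\mu}<\frac1{P_1}+\frac1{P_\beta}.$$

Write $m=\mu(1-\mu)$ and $b=\beta(1-\beta)$, so that $P_\mu=P_1(1+\kappa m)$ and $P_\beta=P_1(1+\kappa b)$. The condition becomes

$$1+\kappa m>\frac{2(1+\kappa b)}{2+\kappa b}=1+\frac{\kappa b}{2+\kappa b},$$

that is, $m>b/(2+\kappa b)$. This threshold is always less than $b/2$, and it tends to $b/2$ as $k_1/k_2\to1$. So the condition holds for all distinct $k_1,k_2>0$ if and only if $m\ge b/2$. By the calculation giving (5), this describes the closure of $I_\beta$. $\qquad\blacksquare$

### A.3 The Proof of Corollary 2

Choose an orthogonal matrix $Q$ that diagonalizes $H_1^{-1/2}H_2H_1^{-1/2}$, and set $S=H_1^{-1/2}Q$. Then $S^\top H_1S=I$, and $S^\top H_2S=D$ is diagonal with positive entries $D_j$.

Substitute $\theta=Sx$ and $\theta_i=Sx_i$. Both merging rules commute with this substitution, and each reward becomes a sum of one-variable quadratics. Maximizing and merging therefore take place coordinate by coordinate, with curvatures $1$ and $D_j$ in coordinate $j$.

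If $D_j\ne1$ and $x_{1j}\ne x_{2j}$, Theorem 1 gives Bone Soup a strict gain in coordinate $j$. Otherwise, the $j$-th coordinate of the maximizer of $g_t$ is $t\,x_{1j}+(1-t)\,x_{2j}$. This is affine in $t$, so by (2) the two merged models agree in that coordinate.

Summing over $j$ proves the inequality. Equality holds exactly when

$$0=(I-D)(x_1-x_2)=S^\top(H_1-H_2)(\theta_1-\theta_2).$$

Since $S$ is invertible, this is the stated condition. $\qquad\blacksquare$
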